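# Keeping Score: A Direct Proof that IIT and Cantor's Axiom Give Score-Based Transaction Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mamageishvili, Kelkar, Schlegel and Felten showed that a transaction ordering policy satisfies independence of irrelevant transactions (IIT) exactly when it sorts by a real-valued score, provided that the set of transactions is countable or Cantor's axiom holds. Their proof builds a linear order on all transactions and then cites a utility representation theorem.

We give a short, self-contained proof of the full statement that needs neither step. The score is a classical series from utility theory. We read its terms directly from the positions that the policy outputs, after which the verification reduces to the monotonicity of the sign function.

**Keywords:** Transaction ordering; Independence of irrelevant transactions; Score-based policies.

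## 1 Introduction

A sequencer decides which of two competing transactions executes first, and hence which sender profits. It is desirable that unrelated traffic cannot reverse this decision. Mamageishvili, Kelkar, Schlegel and Felten [7] call this requirement *independence of irrelevant transactions* (IIT). They prove that if the set of transactions is countable, or a separability condition called Cantor's axiom holds, then the IIT policies are exactly those that sort by a score [7, Theorem 5]. This is why their TimeBoost policy takes the form of a scoring rule.

**Why look for another proof?** A policy orders only finite batches of transactions, while a score must serve for all batches at once. The known proof bridges this gap by passing from positions to an abstract order, and from that order back to numbers. Since positions are numbers to begin with, the abstract order can be skipped.

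### 1.1 Existing Proofs

**Reduction to utility theory.** The proof in [7] defines a relation from two-element batches, shows that it is a linear order, and deduces that it has a countable order-dense subset. The score then comes from a cited representation theorem [3, Theorem 1.1]. That theorem goes back to Cantor [2] and Debreu [4]; see also [1, Theorem 1.4.8].

**Weighted counting.** The shortest proof of the representation theorem that we know puts summable positive weights on the dense subset. The utility of $x$ is the weight strictly below $x$ minus the weight strictly above it, which is a weighted form of the Copeland score from voting theory. Drapeau and Jamneshan [5, proof of Theorem 4.6] write out this classical argument in a more general setting. It is the closest earlier work, and **our score is this same function**.

**Other constructions.** Sums of countably many monotone functions are also standard for preorders; see [6, Lemma 3] and the references there. Voorneveld and Weibull [8] give an elementary construction from outer measure. These arguments also start from a relation already known to be transitive, so applying them to a policy requires the reduction above.

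### 1.2 Our contributions

We prove both parts of the theorem under the original hypotheses, without lemmas or cited results. The simplification comes from two choices.

1. **No global order.** We compare each transaction with countably many *benchmark* transactions. IIT lets us make each comparison in any batch we like. There are then no order axioms to verify, and Cantor's axiom applies in the form in which it is stated.

2. **One inequality.** We evaluate two transactions against a benchmark in the *same* batch. The monotonicity of the sign function then replaces the transitivity proof and the two set inclusions of weighted counting.

Our contribution is this shorter verification, and we claim no new construction of utility functions. Section 2 contains the whole proof. Sections 3 and 4 show how little it uses and compare it with the shortest earlier route known to us.

## 2 Ordering Policies

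### 2.1 Preliminaries

We use the model of [7]. Let $\mathcal T$ be the set of possible transactions. In [7] these are pairs of an arrival time and a bid, but here $\mathcal T$ may be any set. A *batch* is a finite subset of $\mathcal T$. Countable sets may be finite. We write $\operatorname{sgn}(u)\in\{-1,0,1\}$ for the sign of $u$.

**Definition 1 (Ordering policy).** An *ordering policy* $\mathbb P$ arranges each batch $B$ in a sequence. The integer $\mathbb P(B,x)$ is the position of $x\in B$. We say that $a$ *precedes* $b$ in $B$ if $\mathbb P(B,a)<\mathbb P(B,b)$.

### 2.2 Independence of Irrelevant Transactions (IIT)

**Definition 2 (IIT).** A policy satisfies *IIT* if, whenever $a$ precedes $b$ in one batch, $a$ precedes $b$ in every batch containing both.

### 2.3 From IIT to a Score

**Definition 3 (Score-based policy).** A policy is *score-based* if there is a function $S:\mathcal T\to\mathbb R$ such that, for every batch $B$ and all $a,b\in B$,
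$$a\text{ precedes }b\text{ in }B\iff S(a)>S(b).$$

**Property 4 (Cantor's axiom).** There is a countable set $D\subseteq\mathcal T$ with the following property. For any distinct $a,b\in\mathcal T$, there are $d\in D$ and a batch $B\supseteq\{a,b,d\}$ such that $\mathbb P(B,d)$ lies between $\mathbb P(B,a)$ and $\mathbb P(B,b)$, endpoints included.

The elements of $D$ are our benchmarks. Imposing the axiom for $a=b$ as well would only strengthen the hypothesis, so that reading is covered too.

**Theorem 5 (IIT $\Leftrightarrow$ Score-Based [7]).** *Let $\mathbb P$ be an ordering policy on $\mathcal T$. Assume that either*

1. *$\mathcal T$ is countable, or*
2. *$\mathcal T$ is uncountable and Cantor's axiom holds.*

*Then $\mathbb P$ satisfies IIT if and only if it is score-based.*

**Proof.** A score-based policy satisfies IIT, because the condition $S(a)>S(b)$ does not involve the batch.

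Conversely, assume IIT. Let $d_1,d_2,\dots$ list the set $D$ from Cantor's axiom. (In case 1 the axiom holds with $D=\mathcal T$, by taking $d=a$.) Define
$$
s_n(x)=\operatorname{sgn}\big(\mathbb P(B,d_n)-\mathbb P(B,x)\big),
\qquad
S(x)=\sum_n 2^{-n}s_n(x), \tag{1}
$$
where $B$ is any batch containing $x$ and $d_n$. By IIT the choice of $B$ does not matter. The series converges since $|s_n(x)|\le 1$.

Suppose $a$ precedes $b$ in some batch, and hence in every batch containing both. For each $n$ and any batch $B\supseteq\{a,b,d_n\}$,
$$
s_n(a)=\operatorname{sgn}\big(\mathbb P(B,d_n)-\mathbb P(B,a)\big)
\;\ge\;
\operatorname{sgn}\big(\mathbb P(B,d_n)-\mathbb P(B,b)\big)=s_n(b). \tag{2}
$$
Equality requires $d_n$ to precede both $a$ and $b$ in $B$, or to follow both. Cantor's axiom supplies $n$ and $B$ for which neither happens. Summing (2) with the weights $2^{-n}$ therefore gives $S(a)>S(b)$.

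If instead $a$ does not precede $b$ in a batch containing both, then $a=b$ or $b$ precedes $a$, so $S(a)\le S(b)$. ∎

**Remark 6.** All three values of the sign are needed. Suppose $\mathcal T=\{a,b,c\}$ and the policy sorts alphabetically. Cantor's axiom holds with the single benchmark $b$, and one two-valued comparison with $b$ could not separate three transactions. Formula (1) gives the scores $\frac12$, $0$ and $-\frac12$.

**Discussion.** Intuitively, each transaction races every benchmark, and earns $+1$ for a win, $-1$ for a loss and $0$ against itself. An earlier transaction does at least as well as a later one in every race. It does strictly better against a benchmark placed between the two.

## 3 Analysis with Ties and Restricted Batches

The proof reads at most three positions at a time, and when it reads three, one belongs to a benchmark. It therefore also applies to certain policies that induce no linear order on $\mathcal T$.

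In this section the policy is defined only on a family $\mathcal B$ of *admissible* batches. It may also give several transactions the same position, as in [7, Remark 6]. Definitions 2 and 3 now range over admissible batches.

**Proposition 7.** *Suppose that a countable set $D\subseteq\mathcal T$ satisfies the following.*

1. *If $a$ and $b$, possibly equal, lie in a common admissible batch, then for each $d\in D$ some admissible batch contains $a$, $b$ and $d$.*
2. *If $a$ precedes $b$ in an admissible batch, then some admissible batch containing both places an element of $D$ between their positions, endpoints included.*

*Then the policy satisfies IIT if and only if it is score-based.*

**Proof.** Score-based policies satisfy IIT as before, so assume IIT. Give score $0$ to transactions that lie in no admissible batch. For any other $x$, use (1) with $B$ admissible. Condition 1 with $a=b=x$ provides such a batch. IIT, applied to $(x,d_n)$ and to $(d_n,x)$, makes the sign independent of the choice.

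If $a$ precedes $b$ in an admissible batch, condition 1 gives (2) for every $n$, and condition 2 makes it strict for some $n$. Thus $S(a)>S(b)$. Symmetrically, $S(a)<S(b)$ if $b$ precedes $a$. If $a$ and $b$ share a position in one admissible batch, then by IIT they do so in every admissible batch containing both. Condition 1 then gives $s_n(a)=s_n(b)$ for all $n$, so $S(a)=S(b)$. ∎

**Example 8.** Let $\mathcal T=\mathbb R$ and $D=\mathbb Q$. Call a batch admissible if any two of its irrational elements differ by at most $1$, and sort each admissible batch in increasing order. Both conditions hold, because rationals can be added freely and are dense.

Here $\sqrt2$ precedes $\sqrt2+1$, which precedes $\sqrt2+2$, yet $\sqrt2$ and $\sqrt2+2$ share no admissible batch. The relation "precedes in some admissible batch" is thus neither complete nor transitive. Our argument still applies, so it does not rely on either property of this relation.

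## 4 Comparison with the Order-Based Proof

The shortest self-contained proof that we can assemble from earlier work is the reduction of [7] followed by weighted counting as in [5]. The table lists its steps and what becomes of each.

| Order-based proof | Proof in Section 2 |
|---|---|
| Define a relation $\prec$ from two-element batches. | Define $s_n$ from any batch, using IIT. |
| Check that $\prec$ is complete and asymmetric. | Only the last sentence, about one batch, remains. |
| Prove transitivity by passing from pairs to a triple and back. | Not needed. |
| Convert Cantor's axiom into order-density for $\prec$. | Not needed. |
| Use transitivity to show that the benchmark sets ahead of $a$ and of $b$ are nested, and likewise the sets behind them. | Inequality (2). |
| Show by cases that one of the two inclusions is strict. | The equality case of (2). |
| Sum the weights. | Unchanged. |
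| Use IIT to return from $\prec$ to arbitrary batches. | Used at the start of the comparison. |

The only transitivity left is that of the integer positions within one batch, which comes with the definition of a policy. The only analytic fact used is that a geometric series converges.

## 5 Conclusion

For countably many transactions, or under Cantor's axiom, an IIT policy sorts by the explicit score (1). Evaluating this classical series inside the policy's own batches proves the characterization with one inequality and no intermediate order.
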